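# Bounded Memory and the Cost of Impatience

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker with $N$ memory states observes conditionally independent signals about two equally likely states of the world. Each period, with probability $\eta$, he must act. Wilson (2004) showed that if he does not discount, he is willing to follow the most accurate memory rule. We show that even slight discounting destroys much of this accuracy. With finitely many signals, small $\eta$, and a discount factor $\delta<1$, every incentive compatible rule loses at least half of the Hellman–Cover error exponent, up to a term of order $\sqrt{1-\delta}$. The fraction one half is sharp. With symmetric signals whose log-likelihood ratio has a positive log-concave density, and any $\delta<1$, an incentive compatible rule improves on the best two-state rule by at most a factor independent of $\eta$. For Laplace log-likelihood ratios, we find the order of the best incentive compatible error. Some rates that a patient agent attains with a fixed number of states then require, for any impatient agent, a number polynomial in $1/\eta$.

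## 1 Introduction

People who have made up their minds are hard to move, and the more confident they are, the more evidence they disregard (Rabin and Schrag 1999). Wilson (2004, 2014) traced this behavior to bounded memory. Her decision maker (DM) sees a long stream of signals, but carries only one of $N$ memory states from each period to the next. The best rule reacts only to the strongest signals and rarely leaves its two most confident states. It approaches the bound of Hellman and Cover (1970), so its error falls exponentially in $N$.

A forgetful agent cannot bind his future selves, so this explanation needs a reason for them to obey the rule. Wilson's first theorem supplies one. Adapting an argument of Piccione and Rubinstein (1997), she shows that no self with correct beliefs wants to deviate. She also points out that the theorem requires the DM not to discount. An impatient DM weights dates in one way when he infers the past, and in another when he values the future. Her paper leaves open what such a DM can learn.

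One might expect slight impatience to have a slight effect. We show that it changes the rate at which memory buys accuracy, and that the change does not vanish as the discount factor tends to 1. Our lower bounds on the error cover every equilibrium among the selves.

The closest earlier result is due to Drakopoulos, Ozdaglar, and Tsitsiklis (2013). Their agents know the date, receive boundedly informative signals, and see a few predecessors' actions. A designer can make them learn, but no equilibrium among discounting agents does. Here there is no clock, memory is separate from actions, and the question is how the error depends on memory size. Hu (2023) and Chatterjee and Hu (2023) study optimal automata in related problems, and Monte (2014) studies equilibrium memory against an opponent. Undiscounted frequencies are also paired with discounted values in policy gradient algorithms, where Nota and Thomas (2020) show by example that the resulting update need not be a gradient.

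Section 2 sets out the model. Section 3 contains the general bounds. For finitely many signals, Theorem 1 shows that slight impatience costs essentially half of the error exponent or more, and Theorem 2 shows that one half is sharp. Theorem 3 applies to every discount factor below 1. Under a tail condition, it shows that only the extreme memory states can exploit rare, strong evidence.

Sections 4 and 5 take the log-likelihood ratio to have a Laplace distribution. Theorem 4 gives a recursion for the spacing of equilibrium beliefs at every memory size, horizon, and discount factor. Theorem 5 uses it to find the order of the best equilibrium error. Section 6 concludes, and the appendix contains the proofs.

## 2 The Model

The state of the world is $S\in\{H,L\}$, each with probability $1/2$. At the start of each period the process ends with probability $\eta\in(0,1)$. The DM then names a state of the world, and earns 1 if he is right and 0 otherwise. If the process continues, he receives a signal. Signals are i.i.d. given $S$, and their log-likelihood ratio $\ell$ in favor of $H$ is finite and not identically zero. They are *symmetric* if $\ell$ has the same law under $H$ as $-\ell$ has under $L$. The DM discounts by $\delta\in(0,1]$ per period.

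A *rule* consists of at most $N$ memory states, an initial distribution $g^0$, a stationary and possibly random transition after each signal, and a probability $d_i$ of deciding $H$ in state $i$. Let $P^S_{ij}$ be the probability that a signal moves the DM from $i$ to $j$, given $S$. States that are never reached are discarded; this can only enlarge the set of equilibria defined below.

### 2.1 Preliminaries

The distribution $f^S$ of the memory state at the decision date solves
$$f^S=\eta g^0+(1-\eta)f^SP^S. \tag{1}$$
As in Wilson's model, the DM's belief in state $i$ is Bayesian given that state. In log odds it is $x_i=\log(f_i^H/f_i^L)$. The *error* of the rule is
$$\varepsilon=\tfrac12\sum_i\left[f_i^H(1-d_i)+f_i^Ld_i\right].$$

Put $\rho=1-\delta(1-\eta)\ge\eta$. Let $a_i$ and $b_i$ be the normalized discounted probabilities of deciding $L$, starting from $i$, under $H$ and $L$ respectively:
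$$a_i=\rho(1-d_i)+(1-\rho)\sum_jP^H_{ij}a_j,\qquad b_i=\rho(1-d_i)+(1-\rho)\sum_jP^L_{ij}b_j. \tag{2}$$
A self with log odds $x$ who passes on state $j$ expects a payoff proportional to $e^x(1-a_j)+b_j$. We therefore call $j$ *best at* $x$ if it attains
$$V(x)=\max_j\,(b_j-e^xa_j).$$

**Definition:** A rule is incentive compatible, or an *equilibrium*, if:

1. $d_i=1$ when $x_i>0$, and $d_i=0$ when $x_i<0$;
2. after a signal $\ell$ in state $i$, the DM moves only to states that are best at $x_i+\ell$;
3. every initial state is best at 0.

This is Wilson's definition with discounted payoffs, together with optimality of the initial choice. Each self takes the others' behavior as given, as in Aumann, Hart, and Perry (1997).

Let $\varepsilon(N,\eta,\delta)$ be the infimum of the error over equilibria, and $\varepsilon^*(N,\eta)$ the infimum over all rules. With finitely many signals, Wilson's Theorems 1 and 2 give $\varepsilon(N,\eta,1)=\varepsilon^*(N,\eta)$.

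When $\delta<1$, the error is not the objective of the date-0 self. It does measure the welfare of the average self. By (1), $f^S(P^S)^t$ is within $t\eta$ of $f^S$ in total variation, so the average normalized continuation payoff is within $\eta/\rho$ of $1-\varepsilon$.

## 3 Equilibrium Memory Rules

Suppose first that there are finitely many signals. Let $\ell_{\min}<0<\ell_{\max}$ be the extreme log-likelihood ratios, and put
$$\Lambda=\ell_{\max}-\ell_{\min},\qquad r^*=e^{-\Lambda(N-1)/2}.$$
By Hellman and Cover (1970) and Wilson's Theorem 2, $\varepsilon^*(N,\eta)\ge r^*/(1+r^*)$, with equality in the limit $\eta\to0$. Define the equilibrium error exponent
$$\mathcal E(\delta)=\limsup_{N\to\infty}\,\limsup_{\eta\to0}\,\frac1N\log\frac1{\varepsilon(N,\eta,\delta)}.$$
Thus $\mathcal E(1)=\Lambda/2$.

**Theorem 1:** *For every finite signal structure there are constants $c,C>0$ such that, for all $N,\eta,\delta$,*
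$$\varepsilon(N,\eta,\delta)\ \ge\ c\,\rho\,N^{-3/2}\,e^{-C\sqrt\rho\,N}\sqrt{r^*}.$$
*In particular, $\mathcal E(\delta)\le\Lambda/4+C\sqrt{1-\delta}$ for every $\delta<1$.*

The exponent therefore drops by at least half as soon as $\delta$ falls below 1.

To see why, recall that the optimal rule reopens its verdict many times before the decision date. This is what makes its extreme states so informative. An impatient self in an intermediate state strictly prefers to act on some signal, because he wants the information used soon. Strict preferences and correct beliefs are compatible only if such states are seldom visited: the proof bounds the expected number of visits by a multiple of $1/\rho$, however long the horizon.

A belief of $x>0$ must then be supported in two ways. The climb to it must be about $e^{-x}$ times as likely under $L$ as under $H$, or the belief is wrong. The descent from it must be about $e^{-x}$ times as likely under $H$ as under $L$, or the self would rather stay put. Each state along the way supplies at most $\Lambda$ in log odds toward these two requirements combined.

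**Theorem 2:** *Suppose there are two symmetric signals, correct with probability $p\in[11/12,1)$, and let $\delta\in[0.6,1)$. For every sufficiently large odd $N$, and then every sufficiently small $\eta$, there is an equilibrium with error at most $2(1-\delta)\sqrt{r^*}$. Hence $\lim_{\delta\uparrow1}\mathcal E(\delta)=\Lambda/4$ for these signals.*

In this equilibrium the DM moves one step in the direction of each signal, but leaves an extreme state with probability of order $\eta$. So, with probability bounded away from zero as $\eta\to0$, he never reconsiders his first verdict. Under Wilson's optimal rule that probability tends to zero.

### 3.1 Strong Evidence

A patient DM uses the strongest signals in every state. The next result shows that an impatient one cannot. Say that the signals have *tail constant* $D$ if, for both $S$, both signs, and all $y\ge0$,
$$\Pr\nolimits_S(\pm\ell>y+D)\le\tfrac12\Pr\nolimits_S(\pm\ell>y). \tag{3}$$
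Let $\bar\ell(\eta)=\min\{y\ge0:\Pr_H(\ell<-y)\le\eta\}$. This is roughly the most misleading signal seen in a lifetime.

**Theorem 3:** *Let the signals have tail constant $D$, and let $\delta<1$ and $\eta\le1/2$. Put $B=D+\log\frac2{1-\delta}$, and suppose that $p_0=\Pr_H(\ell>B+1)$ is positive. Then, for some $c_D>0$ depending only on $D$,*
$$\varepsilon(N,\eta,\delta)\ \ge\ c_D\left(\frac{(1-\delta)p_0}{16e^{2D}}\right)^{N-1}e^{-\bar\ell(\eta)}.$$

The term $\bar\ell(\eta)$ appears once in this bound, whatever the number of states.

**Corollary:** *Fix any $\delta<1$.*

i. *If the signals are symmetric and $\ell$ has an everywhere positive log-concave density, then there is $c>0$ with $\varepsilon(N,\eta,\delta)\ge c^N\varepsilon^*(2,\eta)$ for all $N$ and all $\eta\le1/2$.*

ii. *If $\ell$ is normal and $N\ge2$ is fixed, then as $\eta\to0$,*
$$\varepsilon(N,\eta,\delta)\ge e^{-\bar\ell(\eta)-O(1)},\qquad\text{whereas}\qquad\varepsilon^*(N,\eta)\le e^{-(N-1-o(1))\bar\ell(\eta)}.$$

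iii. *There are finite signal structures for which $\mathcal E(\delta)/\mathcal E(1)$ is arbitrarily small.*

## 4 Confidence and Belief Perseverance

Now let $\ell$ have the Laplace density proportional to $e^{\ell/2-\nu|\ell|}$ under $H$, and to $e^{-\ell/2-\nu|\ell|}$ under $L$, where $\nu>1/2$. This is the law of a Brownian log-likelihood ratio accumulated over an exponential time. It describes a DM who watches evidence continuously and commits it to memory at Poisson dates, each such date being one period. Write
$$\omega=\nu^2-\tfrac14,\qquad\alpha=\frac1{\nu+1/2}\in(0,1).$$
A *threshold* is a value of $x$ at which the best state changes.

**Theorem 4:** *Let $\ell$ be Laplace, and fix $\eta\in(0,1)$ and $\delta\in(0,1]$. There is a sequence $\gamma_1>\gamma_2>\dots>0$, independent of $N$, with the following properties.*

i. *In every equilibrium with $\varepsilon<1/2$, once duplicate states are merged, beliefs and thresholds alternate: $x_1<t_1<\dots<t_{n-1}<x_n$. List these points from the top as $y_1>y_2>\cdots$. Then $y_m-y_{m+1}=\gamma_m$ whenever $y_{m+1}>0$. The negative points are spaced in the same way from the bottom.*

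ii. *For every $N\ge2$ there is a symmetric equilibrium with $N$ distinct beliefs.*

iii. *The first gap solves $\eta\omega\int_0^{\gamma_1}2\sinh(u/2)e^{\nu u}\,du=1$, so $\gamma_1=\alpha\log(1/\eta)+O(1)$. If $\delta<1$, then $\gamma_2$ is bounded by a constant depending only on $\nu$ and $\delta$.*

Each gap is found by solving the equations (A11)–(A12) below.

A DM with belief $y_m$, whose lower threshold is positive, ignores contrary evidence weaker than $\gamma_m$. His resistance thus rises strictly with his confidence, at every horizon. The inertia is two-sided, since he also ignores more supporting evidence as he grows confident. Part (iii) shows what impatience changes: resistance in the extreme states grows without bound as $\eta\to0$, while the other gaps stay bounded.

## 5 The Value of Memory

Write $\asymp$ for equality up to positive constant factors, and put $r(\theta)=\sqrt{1/4+\omega\theta}$.

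**Theorem 5:** *Let $\ell$ be Laplace.*

i. *For each fixed $N\ge2$, as $\eta\to0$,*
$$\varepsilon(N,\eta,1)\asymp\eta^{\,1-(1-\alpha)^{N-1}}.$$

ii. *For each fixed $\delta<1$, uniformly in $N\ge2$ and $\eta\le1/2$,*
$$\varepsilon(N,\eta,\delta)\asymp\eta+\eta^{\alpha}N^{-3/(r(\eta)+r(\rho))}.$$

Even a Bayesian errs with probability at least $\eta/2$, because the process may end before any signal arrives. For a patient DM, each extra state closes a fixed fraction of the gap between his exponent of $\eta$ and this limit of 1. For an impatient DM, every fixed $N\ge2$ gives the exponent $\alpha$ of a two-state memory.

Suppose the target error is $\eta^\zeta$, with $\alpha<\zeta<1$. A patient DM reaches it with a fixed number of states. An impatient DM needs, and can make do with,
$$N\asymp\eta^{-(\zeta-\alpha)(1/2+r(1-\delta))/3}.$$
This power of $1/\eta$ exceeds $(\zeta-\alpha)/3$ however close $\delta$ is to 1.

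## 6 Conclusion

Wilson suggests two readings of a memory rule: it may be wired in, or it may be chosen anew by each self. Without discounting, the two support the same accuracy. With discounting, they can differ by half of the error exponent, by nearly all of it, or by the difference between a fixed and a polynomial number of states.

The analysis assumes two equally likely states of the world. Theorem 1 improves on the Hellman–Cover bound only when $\rho$ is small, and we do not know whether the factor one half is an upper bound at every discount factor. The polynomial law of Theorem 5 is proved only for Laplace evidence. Whether it holds for normal evidence is open.

## A Appendix

### A.1 Basic Facts

Write $\eta'=\eta/(1-\eta)$, $\rho'=\rho/(1-\rho)$, and $x^+=\max(x,0)$. Fix an equilibrium.

**Lemma 1:** *Each state $i$ is best at $x_i$. If $x_i>0$, then*
$$\rho'V(x_i)=\mathbb E_L\left[V(x_i+\ell)-(b_i-e^{x_i+\ell}a_i)\right]\ge0. \tag{A1}$$

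**Proof:** Let $\hat V(x)=\rho(1-e^x)^++(1-\rho)\mathbb E_LV(x+\ell)$. If $j$ denotes the random successor of $i$, then (2) gives
$$b_i-e^xa_i=\rho(1-d_i)(1-e^x)+(1-\rho)\mathbb E_L[b_j-e^{x+\ell}a_j]\le\hat V(x).$$
Conditions 1 and 2 give equality at $x=x_i$. Thus $V\le\hat V$, the two agree at $x_i$, and $i$ is best there. Now (A1) follows from $\mathbb E_Le^\ell=1$. ∎

*Classes.* Since each state is best somewhere, states with equal $a$ have equal $b$. Group them into classes $1,\dots,n$, in decreasing order of $a$. There are thresholds $-\infty=t_0<t_1\le\dots\le t_{n-1}<t_n=\infty$ such that class $k$ is best exactly on $[t_{k-1},t_k]$. From class $k$ to class $k+1$, $a$ falls by some $\kappa_k>0$ and $b$ falls by $e^{t_k}\kappa_k$. If $n=1$, then (2) makes $d$ constant, and $\varepsilon=1/2$.

Let $\pi^S_{ik}$ be the probability that $i$ moves to a class numbered at most $k$. By (2),
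$$a_i-a_{i'}=\rho(d_{i'}-d_i)+(1-\rho)\sum_k\kappa_k(\pi^H_{ik}-\pi^H_{i'k}). \tag{A2}$$
The same holds for $b$, with $e^{t_k}\kappa_k$ and $\pi^L$. If $x_i<x_{i'}$, every term on the right is nonnegative.

*Flows.* For a set $A$ of states, let $F^S(A)=\sum_{i\in A}f_i^S$. Let $I^S(A)$ and $O^S(A)$ be the sums of $f_i^SP^S_{ij}$ over moves into and out of $A$. By (1),
$$I^S(A)-O^S(A)=\eta'\left(F^S(A)-g^0(A)\right). \tag{A3}$$
Suppose $t_k>0$, and let $A$ consist of the classes above $k$. Then $g^0(A)=0$. Moves into $A$ have posterior at least $t_k$, and moves out have posterior at most $t_k$. Subtracting $e^{t_k}$ times (A3) for $L$ from (A3) for $H$ gives
$$\sum_if_i^H\,\mathbb E_H\left[\,|1-e^{t_k-x_i-\ell}|\ ;\ i\text{ moves into or out of }A\right]\le\eta'F^H(A). \tag{A4}$$

*Errors.* By condition 1, $2\varepsilon=\sum_i\min(f_i^H,f_i^L)$. Hence, for $y\ge0$,
$$F^H(\{x_i\le y\})\le2\varepsilon e^y,\qquad F^L(\{d_i=1\})\le2\varepsilon. \tag{A5}$$

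### A.2 Proof of Theorem 1

Constants depend only on the signals and may change from line to line. We may assume that $\rho$ is below a small constant, since otherwise the Hellman–Cover bound gives the result for large $C$. Exchanging $H$ and $L$ if necessary, assume that at most $N/2$ states have positive beliefs.

Order the states by belief, breaking ties by class, so that $a_i$ and $b_i$ are nonincreasing. The lowest belief is at most 0. Under any rule, consecutive beliefs differ by at most $\Lambda$; this is inequality (A8) of Wilson (2004), following Hellman and Cover.

Put $Y=\log\frac1{\varepsilon N}-C_0$, with $C_0$ a large constant. If $Y\le6\Lambda$, then $\varepsilon\ge c/N$ and we are done. Otherwise, call a state *intermediate* if its belief lies in $[3\Lambda,Y+\Lambda]$. By (A5), states with beliefs above $Y+2\Lambda$ have $H$-mass at least $1/2$.

**Claim 1:** *$V>0$ on $(-\infty,Y+2\Lambda]$, and there is a threshold in $(0,3\Lambda)$.*

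**Proof:** $V$ is nonincreasing. Suppose $V(y)\le0$ at $y=Y+2\Lambda$. A state with $x_i>y$ has $b_i-e^{x_i}a_i\ge0\ge b_i-e^ya_i$, so $a_i=0$. By (2), the set $A=\{a_i=0\}$ is never left and decides $H$. Moves into it have posterior at most $y+\Lambda$, so (A3) gives $F^H(A)\le e^{y+\Lambda}F^L(A)$. With (A5), this yields $1\le2\varepsilon e^y(1+e^\Lambda)$, which is false for large $C_0$.

Now take a belief $x_j\in(\Lambda,2\Lambda]$. Since $V(x_j)>0$, (A1) shows that $j$ is not best at some $x_j+\ell$. This places a threshold in $(0,3\Lambda)$. ∎

In particular, no state with belief at least $3\Lambda$ is initial. From here on we omit the superscript $H$. Let $u_j=\sum_iP_{ji}(a_j-a_i)^+\le a_j$. For $x_j>0$, (2) gives
$$\sum_iP_{ji}|a_i-a_j|=2u_j+\rho'a_j. \tag{A6}$$

**Claim 2:** *Every intermediate state $j$ satisfies $a_j>0$ and*
$$f_j\le C\eta/\rho,\qquad b_j\le Ce^{x_j}a_j/\rho,\qquad\rho'f_ja_j\le C\sqrt\rho\,\max(\eta a_j,\ f_ju_j).$$

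**Proof:** We have $b_j\ge V(x_j)>0$, and $a_j$ and $b_j$ vanish together. Let $[\tau^-,\tau^+]$ be the interval on which $j$ is best; Claim 1 gives $\tau^->0$. Let
$$s=\max(x_j+\ell_{\max}-\tau^+,\ \tau^--x_j-\ell_{\min})$$
be the furthest that a signal carries the posterior outside this interval. By (A1), $0<s\le\Lambda$. Applying (A4) at the endpoint that attains $s$ gives $f_j\le C\eta/s$.

Suppose $j$ moves to $i$ at posterior $x$, with $a_i\ne a_j$. The integrand in (A1) is then $|a_i-a_j|\,|e^x-e^\tau|$, where $\tau$ is the point of indifference between $i$ and $j$, and $|x-\tau|\le s$. Using (A6),
$$\rho V(x_j)\le Cs\,e^{x_j}(u_j+\rho a_j). \tag{A7}$$
Since $b_j=V(x_j)+e^{x_j}a_j$, the second inequality follows.

If $s\le\ell_{\max}/2$, then $j$ is best at $x_j+\ell_{\max}/2$, where $V>0$. Hence $V(x_j)\ge ce^{x_j}a_j$. So for $s$ below a small constant, (A7) gives $\rho a_j\le Csu_j$. As $u_j\le a_j$, we have $s\ge c\rho$ in all cases, which proves the first inequality.

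For the third, use $f_j\le C\eta/s$ when $s\ge\sqrt\rho$, and $\rho a_j\le Csu_j$ otherwise. ∎

For intermediate $k$, write $F_k,I_k,O_k$ for the mass and flows of $\{j>k\}$. The key quantity is a discrete Wronskian of (1) and (2):
$$J_k=\eta'F_ka_k+(\rho'-\eta')\sum_{j>k}f_ja_j=\sum_{i\le k<j}\left[f_iP_{ij}(a_k-a_j)+f_jP_{ji}(a_i-a_k)\right]. \tag{A8}$$
To verify the equality, note that for $j>k$,
$$(1+\rho')a_j=\sum_iP_{ji}a_i,\qquad(1+\eta')f_j=\sum_if_iP_{ij}.$$
Multiply these by $f_j$ and $a_j$ respectively, subtract, and sum over $j>k$. Then add $\eta'F_ka_k=(I_k-O_k)a_k$.

All terms in (A8) are nonnegative. Hence $J_k$ is at least each of $\eta a_k/2$, $f_ku_k$, and $I_k(a_k-a_{k+1})$. By Claim 2, $\rho'f_ka_k\le C\sqrt\rho\,J_k$.

**Claim 3:** *If $k$ and $k+1$ are intermediate, then*
$$(1+C\sqrt\rho)\,J_{k+1}\ge\left(1-\tfrac1{2N}\right)e^{x_{k+1}-x_k-\Lambda}J_k.$$

**Proof:** The first expression in (A8) gives
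$$J_{k+1}+\rho'f_{k+1}a_{k+1}=J_k-(I_k-O_k)(a_k-a_{k+1})\ge J_k\,O_k/I_k.$$
The left side is at most $(1+C\sqrt\rho)J_{k+1}$.

To bound $O_k/I_k$, note that $I_k^L\ge e^{-x_k-\ell_{\max}}I_k$ and $I_k\ge\eta'/2$. By (A3) and (A5), $I_k^L-O_k^L\le2\varepsilon\eta'$, which is at most $I_k^L/(2N)$ for large $C_0$. Finally, $O_k\ge e^{x_{k+1}+\ell_{\min}}O_k^L$. Combining these inequalities proves the claim. ∎

Let $k_0$ be the first state with belief at least $3\Lambda$, and $k_1$ the last with belief at most $Y$. Then $x_{k_0}\le4\Lambda$, $x_{k_1}\ge Y-\Lambda$, and $k_1-k_0\le N/2$. Iterating Claim 3,
$$J_{k_1}\ge c\,e^{Y}e^{-(\Lambda+C\sqrt\rho)N/2}J_{k_0}.$$

On the other hand, a move contributes to the last sum in (A8), at $k=k_1$, only if it starts within $\Lambda$ of $x_{k_1}$. Every such starting state $j$ is intermediate, and
$$a_j\le e^{-x_j}b_j\le Ce^{-Y}b_{k_0}\le Ce^{-Y}a_{k_0}/\rho.$$
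By (A6) and Claim 2,
$$J_{k_1}\le CN\rho^{-2}e^{-Y}\eta a_{k_0}\le CN\rho^{-2}e^{-Y}J_{k_0}.$$
Since $J_{k_0}>0$, we obtain $e^{2Y}\le CN\rho^{-2}e^{(\Lambda+C\sqrt\rho)N/2}$. Substituting the definition of $Y$ proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $q=1-p$, $z=q/p\le1/11$, $\lambda=-\log z$, and $N=2m+1$, so that $\sqrt{r^*}=z^m$. Let $\varphi\in(0,1)$ solve $\delta(q\varphi+p/\varphi)=1$, and put
$$\tau=\frac{1-\varphi}{1-z\varphi},\qquad\xi=z\varphi^2.$$
Our assumptions give $\varphi\ge1/2$. Since $(1-\delta)/\delta=(1-\varphi)(p/\varphi-q)$, they also give $\tau\le2.2(1-\delta)$.

Use the states $-m,\dots,m$. Start at 0 and decide by the sign of the state, with $d_0=1/2$. Move one step in the direction of each signal, except at $\pm m$. Leave those states only after a contrary signal, and then with probability $s=(1/w-1)\eta'/(p-q)$, where $w\in[\tau/2,\,0.7\tau]$ will be chosen. All limits below are as $\eta\to0$ with $m$ fixed, and are uniform in $w$.

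*Beliefs.* Solving (A3) downward from $m$ gives, for $1\le i\le m$,
$$\frac{(p-q)f^H_{m-i}}{\eta'f^H_m}\to1+\left(\frac1w-2\right)z^i,\qquad\frac{(p-q)f^L_{m-i}}{\eta'f^L_m}\to\frac{z^{-i}}w-1.$$
Since $x_0=0$ by symmetry, for $0\le i\le m$ we get
$$e^{x_{m-i}}\to z^{i-m}\frac{w_i}{w_m},\qquad w_i=w+\frac{(1-w)^2z^i}{1-wz^i}.$$
The $w_i$ decrease strictly, so $x_{j+1}-x_j>\lambda$ in the limit.

*Values.* In the limit $a_m=b_m=0$. For $0\le j\le m$, equation (2) then makes $b_j$ proportional to $\varphi^j(1-\xi^{m-j})$, and gives $a_j=R_mz^jb_j$, where $R_m=a_0/b_0$. In particular, $a_j$ decreases strictly. The point of indifference $t_j$ between $j$ and $j+1$ satisfies
$$e^{t_{m-i}}\to z^{i-m}\frac{\tau_i}{R_m},\qquad\tau_i=\frac{\tau+\varphi\xi^{i-1}}{1+\tau z\varphi\xi^{i-1}},\qquad\tau_1=1.$$
Symmetry gives $b_0=1-a_0$ and $a_0=(1-\delta)/2+\delta(pa_1+q(1-b_1))$. As $m\to\infty$, we have $b_1/b_0\to\varphi$ and $a_1/a_0\to z\varphi$, so
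$$R_m\to\tau\,\frac{1+z\varphi}{1+\varphi}\in\left(\frac\tau2,\ \frac{23\tau}{33}\right].$$

*Incentives.* The top self is willing to randomize when $x_m-\lambda=t_{m-1}$. In the limit this reads $w_m=R_m$. Since $w\le w_m\le w+z^m$, the intermediate value theorem gives a $w$ with exact indifference, for large $m$ and small $\eta$.

For that $w$, we claim that $x_{j+1}-\lambda\le t_j<x_j+\lambda$ for $0\le j<m$. It suffices to show that $w_i<\tau_{i+1}$ for $i\ge1$, and that $\tau_{i+1}<w_{i+1}/z$ for $i\ge0$. For $i\ge1$ we have $\varphi\xi^i=\varphi^{2i+1}z^i\ge z^i-3z\tau$, so
$$\tau_{i+1}\ge z^i+\tau(1-3z-2z^2)>z^i+0.7\tau\ge w_i.$$
For $i\ge0$,
$$w_{i+1}/z\ge w/z+(1-w)^2z^i\ge z^i+9w>z^i+\tau\ge\tau_{i+1}.$$

Together with $x_{j+1}-x_j>\lambda$ and symmetry, these inequalities show that the $t_j$ increase, that $t_{-1}<0<t_0$, and that each prescribed move goes to a best state. The rule is an equilibrium. Its limiting error is the limit of $1/(1+e^{x_m})$, which is at most $R_mz^m\le0.7\tau z^m<2(1-\delta)z^m$. Theorem 1 gives the matching bound on $\mathcal E$. ∎

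### A.4 Proofs of Theorem 3 and the Corollary

We may assume $\varepsilon<1/2$. Then there are $n\ge2$ classes, and the highest belief is positive.

**Claim 4:** *If state $i$ is in class $j<n$, then $t_j\le x_i^++B$.*

**Proof:** Suppose $t_j>x_i^++D$, and take $i'$ in class $j+1$. Then $d_{i'}=1$ and $x_{i'}>x_i+D$. For $k<j$, state $i'$ moves to a class at most $k$ only if $\ell<t_k-x_i-D$. By (3), such signals account for at most half of $\pi^L_{ik}$. Therefore
$$\pi^H_{ik}-\pi^H_{i'k}\ge\tfrac12e^{t_k-x_i-D}\pi^L_{ik}.$$
By (A2),
$$\kappa_j\ge\tfrac12e^{-x_i^+-D}\Big[\rho(1-d_i)+(1-\rho)\sum_{k<j}e^{t_k}\kappa_k\pi^L_{ik}\Big].$$
By (2), the bracket is at least $\rho b_i$, and $b_i\ge e^{t_j}\kappa_j$. Since $\rho\ge1-\delta$, the claim follows. ∎

Now fix a class $j\ge2$. Let $A_j$ be its set of states, let $A$ be the union of the classes $j,\dots,n$, and put $t=t_{j-1}^+$. Suppose $t_j>t+D$. By (3), at least half of $I^H(A)$ arrives with posterior at most $t+D$, and so lands in $A_j$. Also $g^0(A)=g^0(A_j)$. Hence (A3) gives
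$$\eta g^0(A_j)+(1-\eta)I^L(A_j)\ge\tfrac12\eta e^{-t-D}F^H(A). \tag{A9}$$

**Claim 5:** *For $j<n$, we have $t_j\le t_{j-1}^++B+D+\log(8/p_0)$.*

**Proof:** Suppose $t_j>t_{j-1}^++B$. By Claim 4, all beliefs in class $j$ are at least $t_j-B>0$, so $j\ge2$. Applying (A4) at $t_j$ gives $F^H(A_j)\le4\eta F^H(A)/p_0$. By (1), $F^L(A_j)$ is at least the left side of (A9). Thus
$$e^{t_j-B}\le F^H(A_j)/F^L(A_j)\le8e^{t+D}/p_0.\qquad∎$$

It remains to treat the top class $A=A_n$. Put $t=t_{n-1}^+$ and $y=\log(F^H(A)/F^L(A))-t$. By (A2), a state of $A$ whose belief is not the highest has the same decision and exit probabilities as a state whose belief is. So every state of $A$ decides $H$, and exits under $L$ with probability at most $\Pr_L(\ell\le-y)$. Then (A3) and (A9) give
$$e^{-y}\left(\eta+\Pr\nolimits_L(\ell\le-y)\right)\ge\tfrac12\eta e^{-D}.$$

Suppose $y\ge D+\log4$. By (3), $\Pr_L(\ell\le-y)\le2e^{y+D}\Pr_H(\ell\le-y)$, so $\Pr_H(\ell\le-y)\ge\eta e^{-2D}/8$. Iterating (3) from $\bar\ell(\eta)$ now gives $y\le\bar\ell(\eta)+C_D$, for some $C_D$ depending only on $D$. Enlarging $C_D$, this bound holds in all cases.

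Beliefs outside $A$ are at most $t$, so $2\varepsilon\ge e^{-t-y^+}$. By Claim 5, $t\le(N-1)(B+D+\log(8/p_0))$. This proves Theorem 3. ∎

**Proof of the Corollary:** (i) Log-concave densities have log-concave tails, so (3) holds for some $D$. It therefore suffices to show $\varepsilon^*(2,\eta)\le3e^{-y}$, where $y=\bar\ell(\eta)$; we may assume $y>0$. Start at random, move to the high state when $\ell>y$, and to the low state when $\ell<-y$. Put $p_\pm=\Pr_H(\pm\ell>y)$. Then $p_-=\eta$ and $p_+\ge e^yp_-$, so the error is
$$\frac{\eta/2+(1-\eta)p_-}{\eta+(1-\eta)(p_++p_-)}\le3e^{-y}.$$

(ii) The first bound is Theorem 3. For the second, fix a small $\zeta>0$, and use a Hellman–Cover ladder that steps up or down when $\pm\ell>y=(1-\zeta)\bar\ell(\eta)$. Multiply the exit probabilities of the two end states by $s=e^{-(N-1)y}$, and decide $L$ in state 1 and $H$ in state $N$.

Let $\phi_j=f_j^H$ in the interior and $\phi_j=sf_j^H$ at the ends. With $p_\pm$ defined for this $y$, (A3) gives $\phi_j\le e^{-y}\phi_{j+1}+\eta'/p_+$. Hence
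$$1-f_N^H\le Ns+N^2\eta'/(sp_+),$$
and likewise under $L$. For normal signals, $s=\eta^{o(1)}$ and $p_+\ge\eta^{(1-\zeta)^2+o(1)}$. The error is thus $O(s)$, and $\zeta$ is arbitrary.

(iii) Take symmetric signals with $\ell\in\{-K,\dots,K\}$ and $\Pr_H(\ell=j)$ proportional to $e^{j/2-2|j|}$. Then $D=1$ is a tail constant, $\bar\ell(\eta)\le K$, and $p_0$ stays bounded away from zero as $K\to\infty$. By Theorem 3, $\mathcal E(\delta)$ stays bounded, while $\mathcal E(1)=K$. ∎

### A.5 Proof of Theorem 4

The equilibrium conditions resemble Lloyd's (1982) conditions for a quantizer, and the recursion from the outside inward resembles Sullivan's (1996) for a Laplacian source. Here, however, both the source and the loss function are determined in equilibrium.

**Lemma 2:** *If $\varepsilon<1/2$, each class can be merged into one state, and then $x_1<t_1<\dots<t_{n-1}<x_n$.*

**Proof:** Since $\ell$ has a positive density, (A2) is strictly positive whenever $x_i<x_{i'}$. So the states of a class share a belief. They therefore share transition probabilities to classes and, by (2), a decision probability. Merging them changes nothing.

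A class that is best on a nondegenerate interval receives posteriors throughout it, so its belief is interior. A class that is best at a single point is entered only initially, so that point and its belief are both 0. The next nondegenerate class above it would then have $b_j-e^xa_j=\hat V(x)$ both at 0 and at its own positive belief. This is impossible, because $\hat V\ge V$ and $\hat V$ is strictly convex in $e^x$. ∎

Call a linear combination of $e^{x/2}$ and $e^{-x/2}$ a *line*. Call $G$ *convex* if $e^{x/2}G$ is a convex function of $e^x$. Define
$$QG(x)=\frac\omega{2\nu}\int e^{-\nu|u|}G(x+u)\,du,\qquad T_\theta G=\theta e^{|x|/2}+(1-\theta)QG.$$
The operator $Q$ fixes lines, preserves convexity, and satisfies $(QG)''=\nu^2QG-\omega G$. Consider the convex piecewise lines
$$W(x)=e^{x/2}+e^{-x/2}V(x),\qquad M(x)=\sum_i\max\left(f_i^Le^{x/2},\ f_i^He^{-x/2}\right).$$
The kinks of $W$ are the thresholds. The kinks of $M$ are the beliefs, and $M'$ jumps by $f_i^Le^{x_i/2}$ at $x_i$. The outer lines of $M$ are $e^{-x/2}$ and $e^{x/2}$.

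**Lemma 3:** *In equilibrium, the line of $W$ around each belief supports $T_\rho W$ at that belief, and the line of $M$ around each threshold supports $T_\eta M$ at that threshold. Conversely, any two convex piecewise lines $W,M$ with alternating kinks, these outer lines of $M$, and these support properties come from an equilibrium.*

**Proof:** Consider the rule that sorts posteriors by the thresholds. We have $T_\rho W=e^{x/2}+e^{-x/2}\hat V$. Its supporting lines at $x_i$ are obtained by taking an optimal decision at $x_i$ and a best state at each $x_i+\ell$. So the condition on $W$ says that the coefficients of its lines solve (2).

Next, $T_\eta M$ is the function that the formula for $M$ assigns to the posteriors before they are sorted: the prior with weight $\eta$, and $x_i+\ell$ otherwise. Its supporting lines at $t_j$ are $F^He^{-x/2}+(1-F^L)e^{x/2}$, where $F^S$ is the mass of posteriors above $t_j$. If $t_j=0$, the prior may be split in any proportion. The line of $M$ at $t_j$ has the same form, with $F^S=\sum_{i>j}f_i^S$. So the condition on $M$ is (1).

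For the converse, read $f$ from the kinks of $M$ and $(a,b)$ from the lines of $W$. The outer lines make each $f^S$ sum to 1, and (1) and (2) have unique solutions. ∎

*The recursion.* Let $(G,\theta)$ be $(M,\eta)$ or $(W,\rho)$. Put $Z=G-e^{|x|/2}$ and $\Delta=T_\theta G-G\ge0$. We have $Z\ge0$ on $[x_1,x_n]$; for $W$ this follows from (A1) and its mirror image. Away from 0 and the kinks of $G$,
$$Z''=Z/4,\qquad\Delta''=\nu^2\Delta+\theta\omega Z. \tag{A10}$$
At a nonzero kink of $G$, $Z'$ rises by some $\kappa>0$ and $\Delta'$ falls by $\kappa$. At a nonzero kink of the other function, $\Delta=\Delta'=0$.

There are two starting conditions.

- For $M$, above $y_1$, we have $Z=0$, and $\Delta$ is a positive multiple of $e^{-\nu x}$.
- For $W$, above $y_2^+$, the function $Z$ is a line, and $\Delta+\rho Z$ is a positive multiple of $e^{-\nu x}$. The double zero at $y_1$ therefore gives $Z>0$ and $-Z'/Z=\nu$ there.

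Now take $y_m>0$, and let $G$ be the function with a kink there. Suppose $Z$ and $\Delta$ are known to the right of $y_m$, up to a common positive factor. Then $\Delta(y_m)>0>\Delta'(y_m+)$, by the starting condition or by (A10). To the left,
$$Z(y_m-u)=Z_+(u)+2\kappa\sinh(u/2),$$
where $Z_+$ continues the line from the right. It is nonnegative and nondecreasing in $u$.

Let $\Delta$ have value $e_0$ and right derivative $e_1$ at $y_m-g$. Integrating (A10) gives
$$\nu\Delta(y_m)=\nu e_0\cosh\nu g+e_1\sinh\nu g+\theta\omega\int_0^gZ(y_m-u)\sinh\nu u\,du, \tag{A11}$$
$$\kappa+\Delta'(y_m+)=\nu e_0\sinh\nu g+e_1\cosh\nu g+\theta\omega\int_0^gZ(y_m-u)\cosh\nu u\,du. \tag{A12}$$

If $y_{m+1}>0$, take $g=y_m-y_{m+1}$, so that $e_0=e_1=0$. Equation (A12) becomes
$$\kappa=\kappa(g)=\frac{-\Delta'(y_m+)+\theta\omega\int_0^gZ_+(u)\cosh\nu u\,du}{1-\theta\omega\int_0^g2\sinh(u/2)\cosh\nu u\,du}.$$
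Let $\Gamma(\theta)$ be the zero of the denominator. Positivity of $\kappa$ requires $g<\Gamma(\theta)$. On that range $\kappa(g)$ increases to infinity, so the right side of (A11) increases continuously from 0 to infinity. There is thus a unique solution $g=\gamma_m$, and it determines $Z$ and $\Delta$ down to the next kink of $G$.

This recursion makes no reference to $N$ or to the location of $y_1$, and it can be continued indefinitely. For $m=1$, adding (A11) and (A12) gives the equation in part (iii). Also $\gamma_2<\Gamma(\rho)\le\Gamma(1-\delta)$ when $\delta<1$.

Call $-Z'/Z$ the *decay rate*. Along a line it obeys $s'=s^2-1/4$, and it jumps up when a kink is passed leftward. So it exceeds $1/2$ to the left of $y_1$. For $m\ge2$, computing $\Delta(y_m)$ from both sides gives
$$\int_0^{\gamma_{m-1}}Z(y_m+u)\sinh\nu u\,du=\int_0^{\gamma_m}Z(y_m-u)\sinh\nu u\,du. \tag{A13}$$
Consequently
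$$\int_0^{\gamma_m}e^{u/2}\sinh\nu u\,du\le\int_0^{\gamma_{m-1}}e^{-u/2}\sinh\nu u\,du, \tag{A14}$$
so $\gamma_m<\gamma_{m-1}$. This proves (i) and (iii); the negative side follows by exchanging $H$ and $L$.

**Lemma 4:** *If $y_m>0\ge y_{m+1}$, then $y_m\le\gamma_m$.*

**Proof:** Apply (A11)–(A12) with $g=y_m$. Then $e_0\ge0$. Also $e_1\ge0$: the function $\Delta\ge0$ vanishes at $y_{m+1}$, has $\Delta''\ge0$ on $(y_{m+1},0)$, and has an upward jump in its derivative at 0. Thus (A12) forces $g<\Gamma(\theta)$ and $\kappa\ge\kappa(g)$. Then (A11) forces $g\le\gamma_m$. ∎

*Proof of (ii).* Run the recursion down to $y_{N-1}$. There, solve (A11)–(A12) with
$$e_0=0,\qquad e_1=-\theta Z'(y_{N-1}-g)=\theta\left(Z_+'(g)+\kappa\cosh(g/2)\right).$$
The coefficient of $\kappa$ in (A12) now decreases from $1-\theta$ to 0, so the same monotonicity argument gives a solution. Place $y_{N-1}$ at $g$, and continue the other function down to 0 without a further kink.

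For both functions $(Z+\Delta)'(0+)<0$. Scale each so that this derivative equals $-(1-\theta)/2$, and extend $G=Z+e^{x/2}$ evenly. The function with a kink at $y_{N-1}$ then has $G'(0)=0$, $\Delta(0)=0$, and $\Delta'(0+)=\theta/2$. The other has $\Delta'(0+)<0$, hence $Z'(0+)>-1/2$, so it has a convex kink at 0.

In each case the even extension of $U=Z+\Delta+(1-\theta)e^{x/2}$ is continuously differentiable, is $O(e^{|x|/2})$, and solves $U''=\nu^2U-(1-\theta)\omega G$. Since $\nu>1/2$, it equals $(1-\theta)QG$. Thus $\Delta=T_\theta G-G$. As $T_\theta G$ is convex, the support properties hold, and Lemma 3 gives the equilibrium. ∎

### A.6 Proof of Theorem 5

For $m\ge2$, let $s_m$ be the decay rate at $y_{m-1}$ of the function with a kink at $y_m$. We first show that
$$1/2<s_m\le\nu. \tag{A15}$$
The lower bound was noted above. The function $X=Z+\Delta$ is continuously differentiable and satisfies
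$$\left(e^{-\nu x}(X'+\nu X)\right)'=-(1-\theta)\omega e^{-\nu x}Z\le0$$
to the left of $y_1$. Both starting conditions give $X'+\nu X=0$ at $y_1$. Hence $X'+\nu X\ge0$ to its left. At $y_{m-1}$ we have $X=Z$ and $X'=Z'$, which proves (A15).

**Lemma 5:** *Let $\delta=1$ and fix $m$. As $\eta\to0$,*
$$\gamma_m=\alpha(1-\alpha)^{m-1}\log(1/\eta)+O(1).$$
*The same estimate holds for the innermost gap $g=y_{N-1}$ of the equilibrium constructed above, with $m=N-1$.*

**Proof:** For $\gamma_1$, this is Theorem 4(iii). For $N=2$, adding (A11) and (A12) gives
$$\eta\cosh(g/2)e^{\nu g}+\eta\omega\int_0^g2\sinh(u/2)e^{\nu u}\,du=1,$$
so $g=\alpha\log(1/\eta)+O(1)$. This equation holds for every $\delta$.

For $m\ge2$, proceed by induction, normalizing $Z(y_m)=1$. By (A15), on the adjacent gaps,
$$\alpha e^{-u/2}\le Z(y_m+u)\le e^{-u/2},\qquad e^{u/2}\le Z(y_m-u)\le C(1+\kappa)e^{u/2}.$$
In either case under consideration, $0\le e_1\le C\eta(1+\kappa)e^{g/2}$.

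Both $\Delta(y_m)$ and $-\Delta'(y_m+)$ are therefore of order $\eta e^{(\nu-1/2)\gamma_{m-1}}$, which tends to 0. By (A11), $\eta e^{(\nu+1/2)g}=O(\Delta(y_m))$. Then (A12) gives $\kappa\to0$, and (A11) gives the reverse bound. Hence $g=(1-\alpha)\gamma_{m-1}+O(1)$. ∎

**Lemma 6:** *Fix $\delta<1$. Uniformly in $n\ge1$ and $\eta\le1/2$,*
$$\sum_{m=2}^n\gamma_m=\frac{3\log n}{r(\eta)+r(\rho)}+O(1).$$

**Proof:** Constants depend only on $\nu$ and $\delta$. Since $\gamma_2\le\Gamma(1-\delta)$, iterating (A14) shows that $\gamma_m\to0$ uniformly.

Suppose $m\ge2$ and $\gamma_m\le1/(4\nu)$. Then (A15) and $s'=s^2-1/4$ keep the decay rate below $2\nu$ on $[y_{m+1},y_{m-1}]$. So (A13) gives $\gamma_m\ge c\min(\gamma_{m-1},1)$. This bound is trivial when $\gamma_m>1/(4\nu)$. As $\gamma_1\ge c$, each fixed $\gamma_m$ is bounded away from zero uniformly in $\eta$.

Now let $m$ exceed a large constant, and put $h=\gamma_{m-1}$. By (A10) and (A12),
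$$\kappa/Z(y_m)=\theta\omega(\gamma_{m-1}+\gamma_m)+O(h^2).$$
The decay rate is therefore $s_m+O(h)$ throughout $[y_{m+1},y_{m-1}]$. Following it across this interval, and expanding (A13), we obtain
$$s_{m+2}=s_m+(\gamma_{m-1}+\gamma_m)\left(r(\theta)^2-s_m^2\right)+O(h^2),$$
$$\frac{h^2}2-\frac{s_mh^3}3=\frac{\gamma_m^2}2+\frac{s_m\gamma_m^3}3+O(h^4).$$
The second equation gives
$$\frac1{\gamma_m}=\frac1{\gamma_{m-1}}+\frac23s_m+O(h).$$
By (A15), $\gamma_m\asymp1/m$. The first equation then gives
$$|s_{m+2}-r(\theta)|\le(1-c/m)\,|s_m-r(\theta)|+C/m^2.$$
Hence $s_m=r(\theta)+O(m^{-\zeta})$ for some $\zeta\in(0,1)$. Since $\theta$ alternates between $\eta$ and $\rho$,
$$1/\gamma_m=\tfrac13\left(r(\eta)+r(\rho)\right)m+O(m^{1-\zeta}).$$
Inverting and summing proves the lemma. ∎

*Lower bounds.* Every rule has $\varepsilon\ge\eta/2$. An equilibrium with $\varepsilon<1/2$ has at most $2N-1$ points $y_m$. Exchanging $H$ and $L$ if necessary, at most $N-1$ of them are positive. Theorem 4 and Lemma 4 then give $y_1\le\gamma_1+\dots+\gamma_{N-1}$, and (A5) gives $\varepsilon\ge e^{-y_1}/2$. Lemmas 5 and 6 now yield both lower bounds.

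*Upper bounds.* Use the symmetric equilibrium. Its error is the $L$-mass of the positive beliefs, plus half the mass of the central state if $N$ is odd. The top state contributes at most $e^{-y_1}$, which settles $N=2$.

Let $N\ge3$. A positive belief $y_m$ has $L$-mass $\kappa e^{-y_m/2}$, where $\kappa$ is the kink of $M$ there. A central state has mass $\eta-2\Delta'(0+)$. For $M$ we have $Z(x)\le e^{-x/2}$ on $x\ge0$, and $e_1\in\{0,\eta/2\}$. Therefore (A10), (A12), and Lemma 4 give
$$\varepsilon\le e^{-y_1}+C\eta e^{(\nu-1/2)\gamma_{N-1}}+\eta\omega\sum_{\substack{3\le m\le N-1\\ m\text{ odd}}}e^{-y_m}\left[\int_0^{\gamma_{m-1}}e^{(\nu-1/2)u}du+\int_0^{\gamma_m}e^{(\nu+1/2)u}du\right].$$

If $\delta=1$, Lemma 5 gives
$$y_m=\left((1-\alpha)^{m-1}-(1-\alpha)^{N-1}\right)\log(1/\eta)+O(1).$$
Every term above is then $O(\eta^{1-(1-\alpha)^{N-1}})$, which proves (i).

If $\delta<1$, all gaps after the first are bounded. The terms after $e^{-y_1}$ then total at most $C\eta\left(1+\int_0^\infty e^{-x}dx\right)$. Finally, $y_1\ge\gamma_1+\dots+\gamma_{N-2}$, so Lemma 6 gives
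$$e^{-y_1}\le C\eta^\alpha N^{-3/(r(\eta)+r(\rho))}.$$
This proves (ii). ∎
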